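Claude

*Autonomous unpublished manuscript*

TECHNICAL REPORT

# The Cost of Occlusion under Attractive Markov Random Field Priors

## Abstract

We study how well the Markov random field priors in the recognition framework of Boykov and Huttenlocher describe occlusion. The *cost* of an occlusion pattern is the negative logarithm of its prior probability. We show that the chain neighborhood system, which underlies spatially coherent matching, is nearly as good as any other. Every pairwise prior with nonnegative coefficients can be replaced by one chain prior that increases the cost of every pattern by at most a constant factor, plus $\ln 2$. This uses the recently announced strong thin tree theorem; for expected cost we obtain the factor 40 without it. We then find, up to constant factors, the least worst-case cost of occluding a square grid of $m$ features by a straight edge. It is $\sqrt m\log m$ for attractive pairwise priors, $\sqrt m$ for attractive priors of any order, and $\log m$ for pairwise priors with coefficients of both signs. Finally, for infinitely many $m$, we construct from Reed–Muller codes an attractive prior whose expected cost on a suitable random pattern is smaller than that of every attractive pairwise prior, and every tree prior, by a factor $\Omega(\log^{3/2}m)$.

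## 1 Introduction

In this paper we measure the descriptive power of the priors that Boykov and Huttenlocher [3] introduced for feature-based object recognition. Their prior is a Markov random field (MRF) on the set of object features that are matched in a scene. Its interactions are pairwise and attractive, so that the maximum a posteriori (MAP) estimate can be found by a graph cut. When the local interactions form a chain, they show that the estimate is approximated by a morphological test called *spatially coherent matching* (SCM). They thus make three restrictions for the sake of computation: pairwise interactions, attractive interactions, and a chain. We ask how much each restriction takes away from the ability to model occlusion. Our measure is the negative log probability that a prior assigns to an occlusion pattern, which is the amount that the MAP test deducts from the image evidence.

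We show that the chain loses only a constant factor. Given any prior of the kind used in [3], however dense its neighborhood system, there is one ordering of the features and one choice of link weights that is competitive with it on all $2^m$ patterns at once. The factor is proportional to the constant in the thin tree problem, which is bounded according to a recent preprint [17]. Replacing a graph by a path is a known device in online learning, due to Herbster, Lever and Pontil [8] and to Cesa-Bianchi et al. [4]. Those papers bound cut sizes, and their mistake bounds carry logarithmic factors. Comparing probabilities also requires control of the normalizing constant, and we do this without a logarithmic loss. The method of Chow and Liu [6] finds the best tree for a given distribution, but does not say how that tree compares with a dense model.

The other two restrictions do matter. For occlusion of a square grid by a straight edge, allowing attractive interactions of any order gains exactly a logarithmic factor. Allowing pairwise interactions of both signs reduces the cost from polynomial to logarithmic. In this example, therefore, the main limitation is the sign of the interactions rather than their order.

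Higher order interactions can gain more than a logarithm. We show this on the patterns defined by one parity equation. A theorem of Razborov on submodular complexity measures [18] implies that every attractive prior gives one of these patterns cost $\Omega(m/\log m)$, and the uniform prior gives cost $O(m)$. For infinitely many $m$ we prove that the correct order is $m/\sqrt{\log m}$, and that no graph cut construction attains it. This yields a separation of order $\log^{3/2}m$ between general and pairwise attractive priors. Lauritzen, Uhler and Zwiernik [11] have characterized the existence and support of the best-fitting attractive distribution; our results concern how good the fit can be.

Section 2 defines the classes of priors and relates cost to recognition. Section 3 gives the reduction to a chain. In Section 4 we prove two lower bounds, and in Section 5 we match them by constructions for straight edges and for parity patterns.

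## 2 The Cost of an Occlusion Pattern

Let $M$ be a set of $m\ge2$ object features. We identify a configuration of the match variables with the set $S\subseteq M$ of matched features, and call $S$ a *mask*. We write $\bar S=M\setminus S$. We put $\delta_{ij}(S)=1$ if $S$ *separates* $i$ and $j$, that is, contains exactly one of them, and $\delta_{ij}(S)=0$ otherwise.

A *prior* is a strictly positive probability distribution $\mu$ on masks. The *cost* of $S$ is
$$c_\mu(S)=-\ln\mu(S).$$

### 2.1 Classes of Priors

A *pairwise* prior has the form
$$\mu(S)=\frac1Z\exp\Big\{-\sum_{i\notin S}\alpha_i-\sum_{\{i,j\}}\beta_{ij}\,\delta_{ij}(S)\Big\}\tag{1}$$
with real coefficients. The priors of [3] are those with all $\beta_{ij}\ge0$ and with all $\alpha_i$ equal to one number $\alpha\ge0$. A *chain prior* has all $\alpha_i=0$ and all $\beta_{ij}\ge0$, with $\beta_{ij}=0$ unless $i$ and $j$ are consecutive in some fixed ordering of $M$. We call the consecutive pairs *links*.

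A prior is *attractive* if its cost is submodular:
$$c_\mu(A\cup B)+c_\mu(A\cap B)\le c_\mu(A)+c_\mu(B).$$
Such distributions are also called log-supermodular or totally positive. They may have interactions of any order. A pairwise prior is attractive exactly when all $\beta_{ij}\ge0$.

A *graph cut prior* is given by a constant $K$ and a directed graph with nonnegative capacities. The vertices are the features, two terminals $o$ and $o'$, and any number of auxiliary vertices. The value $c_\mu(S)-K$ must equal the least capacity leaving a vertex set $T$ with $T\cap M=S$, $o\in T$ and $o'\notin T$. It is standard that attractive pairwise priors are graph cut priors, and that graph cut priors are attractive [10].

**Example 1 (Chain priors)** If the links have weights $w_1,\dots,w_{m-1}$, then
$$Z=2\prod_t(1+e^{-w_t}).\tag{2}$$
The first feature is matched with probability $1/2$, and the links are separated independently, each with probability at most $1/2$. Hence a mask that separates $b(S)$ links has cost at least $(1+b(S))\ln2$. The number $b(S)$ is called the number of N-discontinuities in [3]. □

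### 2.2 Cost and MAP Estimation

Fix a location of the object, and let $\Lambda_i$ be the likelihood ratio in favor of a match of feature $i$. Up to an additive constant, the posterior energy of [3] is $c_\mu(S)-\sum_{i\in S}\ln\Lambda_i$. The test with threshold $t>0$ reports the object when some mask satisfies
$$\sum_{i\in S}\ln\Lambda_i\;\ge\;t+c_\mu(S).\tag{3}$$
Suppose that in the absence of the object the $\Lambda_i$ are independent with mean at most 1. By Markov's inequality, the probability of a false alarm is then at most $\sum_S\mu(S)e^{-t}=e^{-t}$, whatever the prior. Thus $c_\mu(S)$ is the extra evidence needed to recognize the object through the mask $S$, under a common false alarm guarantee.

### 2.3 An Entropy Bound

For every random mask $Y$ and every prior $\mu$, Gibbs' inequality gives
$$\mathbb E\,c_\mu(Y)\ge\operatorname{Ent}(Y),\tag{4}$$
where $\operatorname{Ent}$ is entropy with natural logarithms. We write $\eta(p)$ for the entropy of a coin with bias $p$. In a graph with edge weights $\beta$, we write $\partial T$ for the set of edges separated by $T$, and $\beta(\partial T)$ for their total weight.

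**Lemma 1** *Consider a graph on $V$ with nonnegative weights $\beta$ and a root $o$, and let $Z=\sum_{T\subseteq V\setminus\{o\}}e^{-\beta(\partial T)}$. Suppose that $V$ is divided into $n+1$ parts, and that the edges between different parts have total weight at most $\lambda n$, where $\lambda\ge0$. Then $\ln Z\ge\frac n2e^{-2\lambda}$.*

PROOF: Form $T$ by taking each part that does not contain $o$ independently with probability $p=1/(1+e^{2\lambda})$. An edge between parts lies in $\partial T$ with probability at most $2p$. By (4),
$$\ln Z\ge\operatorname{Ent}(T)-\mathbb E\,\beta(\partial T)\ge n\big(\eta(p)-2\lambda p\big)=n\ln(1+e^{-2\lambda})\ge\tfrac n2e^{-2\lambda}.\qquad\blacksquare$$

## 3 Reduction to a Chain

In this section we replace an arbitrary neighborhood system by a chain. We use two facts about spanning trees.

Let $\tau=\tau(m)\ge1$ be the least number with the following property: for every $k\ge1$, every $k$-edge-connected multigraph on at most $m+1$ vertices has a spanning tree that contains at most a fraction $\tau/k$ of the edges of each cut. Anari and Oveis Gharan [1] proved that $\tau$ is at most polynomial in $\log\log m$. The strong thin tree theorem, announced in the preprint [17], states that $\tau$ is bounded by an absolute constant. Our proof holds for whatever value $\tau$ has.

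The second fact is the theorem of Nash-Williams [15] and Tutte that every $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees.

**Theorem 1** *Let $\mu$ be a prior of the form (1) with all $\alpha_i\ge0$ and all $\beta_{ij}\ge0$.*

*(a) There is a chain prior $\nu$ such that, for every mask $S$,*
$$c_\nu(S)\le\ln2+32\,\tau\,c_\mu(S).$$

*(b) For every random mask $Y$ there is a chain prior $\nu$ such that*
$$\mathbb E\,c_\nu(Y)\le\ln2+40\,\mathbb E\,c_\mu(Y).$$

The distribution of $Y$ in (b) is arbitrary and need not be $\mu$. The difficulty in both parts is that heavy links make masks expensive, while light links make the normalizing constant (2) large. Three lemmas produce a weighted tree that avoids both problems, and we then unfold the tree into a chain.

Add a root $o$ to $M$ and put $\beta_{oi}=\alpha_i$. The pairs of positive weight form a graph on $V=M\cup\{o\}$. With $T=\bar S$ we have
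$$c_\mu(S)=\beta(\partial T)+\ln Z,\tag{5}$$
where $Z\ge1$ is the sum in Lemma 1.

We use the strong components and edge strengths of Benczúr and Karger [2]. A vertex set is *$\lambda$-strong* if every cut of the subgraph it induces has weight at least $\lambda$. Single vertices are $\lambda$-strong. The union of two intersecting $\lambda$-strong sets is $\lambda$-strong, so the maximal ones partition $V$. We call them the *$\lambda$-components* and denote their number by $n(\lambda)+1$. The *strength* $\kappa_e$ of an edge $e$ is the largest $\lambda$ for which its ends lie in one $\lambda$-component.

**Lemma 2** *For every $\lambda>0$ we have $n(\lambda)\le2e^{2\lambda}\ln Z$.*

PROOF: Start with the single piece $V$. While some piece is not $\lambda$-strong, split it along a cut of weight less than $\lambda$. No such cut divides a $\lambda$-strong set, so the process ends with the $\lambda$-components after $n(\lambda)$ splits. The total weight between components is therefore at most $\lambda n(\lambda)$, and Lemma 1 applies. ■

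**Lemma 3** *There are forests $F_0,F_1,\dots$ on $V$ such that the components of $F_j$ are the $2^j$-components and, for every $T$,*
$$\sum_{j\ge0}2^j\,|F_j\cap\partial T|\le2\tau\,\beta(\partial T).\tag{6}$$
*There are also random forests with these components for which the left side has expectation at most $4\beta(\partial T)$, for every $T$.*

PROOF: First consider any graph with weights $w$ in which every cut has weight at least $\lambda$. Replace each edge $e$ by $\lceil kw_e/\lambda\rceil$ parallel edges. The result is $k$-edge-connected. Apply the definition of $\tau$ and let $k\to\infty$. As there are finitely many trees, one spanning tree $F$ satisfies $\lambda|F\cap\partial T|\le\tau w(\partial T)$ for all $T$. Alternatively, use $\lceil2kw_e/\lambda\rceil$ parallel edges and choose one of $k$ edge-disjoint spanning trees uniformly. A subsequential limit is a random spanning tree with $\lambda\,\mathbb E|F\cap\partial T|\le2w(\partial T)$.

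Now put $\beta^j_e=2^j\beta_e/\kappa_e$ if $\kappa_e\ge2^j$, and $\beta_e^j=0$ otherwise. Summing a geometric series gives $\sum_j\beta^j_e\le2\beta_e$.

We claim that every cut of a $2^j$-component $A$ has $\beta^j$-weight at least $2^j$. Among the edges of $A$ that cross the cut, take one of largest strength $\kappa\ge2^j$. Its $\kappa$-component $A'$ lies in $A$ and is divided by the cut. The crossing edges inside $A'$ have total $\beta$-weight at least $\kappa$. Their strengths are at least $\kappa$, and hence equal to $\kappa$. Their $\beta^j$-weight is thus at least $2^j$, as claimed.

Apply the first paragraph to each $2^j$-component with the weights $\beta^j$, and let $F_j$ be the union of the resulting trees. Then $2^j|F_j\cap\partial T|\le\tau\beta^j(\partial T)$, and summing over $j$ gives (6). The random trees give the second statement in the same way. ■

**Lemma 4** *Let $F_0,F_1,\dots$ be any forests with the components specified in Lemma 3. There is a tree $F$ on $V$ with weights $w_e\ge0$ such that*
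$$\sum_{e\in F}e^{-w_e}\le16\ln Z\qquad\text{and}\qquad w(F\cap\partial T)\le5\sum_{j\ge0}2^j|F_j\cap\partial T|\quad\text{for all }T.$$

PROOF: The forest $F_j$ has no edges when $j$ is large. Process the forests in decreasing order of $j$. At stage $j$ go through the edges of $F_j$, and add each one that does not close a cycle, with weight $5\cdot2^j$. At the end, complete the tree by arbitrary pairs of weight 0. The second inequality is immediate.

After stage $j$ the components are the $2^j$-components. So at most $n(2^{j+1})$ edges have weight $5\cdot2^j$, and $n(1)$ edges have weight 0. By Lemma 2,
$$\sum_{e\in F}e^{-w_e}\le2\ln Z\,\Big(e^2+\sum_{j\ge0}e^{4\cdot2^j-5\cdot2^j}\Big)\le16\ln Z.\qquad\blacksquare$$

PROOF OF THEOREM 1: We unfold $F$ as in [4]. List the features in the order in which a depth-first search from $o$ first visits them. Give the $t$th link the smallest weight $w'_t$ found on the tree path between its ends.

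The vertices below a tree edge are consecutive in the list, so each tree edge lies on at most two of these paths. If $T$ separates a link, it separates an edge on the corresponding path, and that edge is at least as heavy as the link. Therefore the separated links have total weight at most $2w(F\cap\partial T)$. Likewise $\sum_te^{-w'_t}\le2\sum_{e\in F}e^{-w_e}$. By (2) and Lemma 4, the resulting chain prior satisfies
$$c_\nu(S)\le\ln2+32\ln Z+10\sum_{j\ge0}2^j|F_j\cap\partial T|.$$
Part (a) follows from (5) and (6). With the random forests, the right side has expectation at most $\ln2+40c_\mu(S)$ for every $S$. Average over $Y$ and choose the best outcome of the forests to obtain (b). ■

The test (3) for the prior $\nu$ can be evaluated by dynamic programming in $O(m)$ steps per location. The ordering is also suitable for SCM. By Example 1, the chain in (a) has $b(S)\le47\tau c_\mu(S)$ for every $S$. The SCM score of radius $R$ counts the matchable features that are more than $R$ links away from every unmatchable feature. If all features of $S$ are matchable, this score is at least
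$$|S|-R\,b(S)\;\ge\;|S|-47\tau R\,c_\mu(S).$$

## 4 Lower Bounds for Attractive Priors

In this section we show that masks which separate all pairs of features cannot all be cheap under an attractive prior. We begin with the pairwise case, where the $\alpha_i$ may now have either sign.

**Lemma 5** *Let $Y$ be a random mask with the same distribution as $\bar Y$, and suppose that it separates each pair of features with probability at least $\epsilon>0$. Then every attractive pairwise prior $\mu$ satisfies*
$$\mathbb E\,c_\mu(Y)\ge\tfrac13(m-1)\,\epsilon\ln(1/\epsilon).$$

PROOF: Let $Z_0=\sum_Se^{-\beta(\partial S)}$, where the graph is now on $M$. The function $\sqrt{\mu(S)\mu(\bar S)}$ is proportional to $e^{-\beta(\partial S)}$, and its sum is at most 1 by the Cauchy–Schwarz inequality. Writing $\rho=\mathbb E\,c_\mu(Y)$, we obtain
$$\rho\ge\mathbb E\,\beta(\partial Y)+\ln Z_0\ge\epsilon\sum_{\{i,j\}}\beta_{ij}+\ln Z_0.$$
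Put $x=\rho/(\epsilon(m-1))$. The total weight is at most $x(m-1)$. Apply Lemma 1 to the partition into single features, with any feature as root. This gives $\rho\ge\ln Z_0\ge\frac{m-1}2e^{-2x}$, that is, $2xe^{2x}\ge1/\epsilon$. Since $2x\le e^x$, we have $3x\ge\ln(1/\epsilon)$. ■

For interactions of higher order we use the Gaussian interpolation argument of Slepian, Sudakov and Fernique. Its application to submodular functions is classical; see [14].

**Lemma 6** *Suppose that each pair of features is separated by at least $\Delta\ge1$ of the masks $X_1,\dots,X_d$. Then every attractive prior $\mu$ satisfies*
$$\sum_{k=1}^d\big(c_\mu(X_k)+c_\mu(\bar X_k)\big)\ge m\sqrt\Delta.$$

PROOF: Put $c_0=c_\mu(\emptyset)+c_\mu(M)$ and $g(S)=c_\mu(S)+c_\mu(\bar S)-c_0$. The function $g$ is submodular and nonnegative, is unchanged by complementation, and vanishes at $\emptyset$ and $M$. For $u\in\mathbb R^M$ let
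$$\hat g(u)=\int_{-\infty}^\infty g(\{i:u_i>t\})\,dt.$$
This is the Lovász extension of $g$. It is convex and positively homogeneous [13], hence subadditive and Lipschitz. It is unchanged when a constant is added to all coordinates. Applying submodularity at each level $t$ gives $\hat g(u\vee v)+\hat g(u\wedge v)\le\hat g(u)+\hat g(v)$.

Let $\gamma_1,\dots,\gamma_d$ and the coordinates of $G\in\mathbb R^M$ be independent standard normal variables. Put
$$U=\sum_k\gamma_k\mathbf 1_{X_k},\qquad U'=\sqrt{\Delta/2}\;G.$$
For $i\ne j$ we have $\mathbb E(U_i-U_j)^2\ge\Delta=\mathbb E(U'_i-U'_j)^2$.

Let $\phi$ be the convolution of $\hat g$ with a smooth probability density of compact support. Its first and second derivatives are bounded. Its Hessian has nonpositive off-diagonal entries and zero row sums. With $W_t=\sqrt t\,U+\sqrt{1-t}\,U'$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\,\phi(W_t)=\frac12\sum_{\{i,j\}}\mathbb E\big[-\partial_i\partial_j\phi(W_t)\big]\,\big(\mathbb E(U_i-U_j)^2-\Delta\big)\ge0.$$
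Shrinking the support of the density, we conclude that $\mathbb E\,\hat g(U)\ge\mathbb E\,\hat g(U')$.

By subadditivity, $\mathbb E\,\hat g(U)\le\sqrt{2/\pi}\sum_kg(X_k)$. For $|t|\le1/2$, the mask $\{i:G_i>t\}$ contains each feature independently with a probability between $0.3$ and $0.7$. Its entropy is therefore at least $0.6m$. By (4) and $g\ge0$, we get $\mathbb E\,\hat g(G)\ge1.2m-c_0$. Hence
$$\sum_kg(X_k)\ge\frac{\sqrt{\pi\Delta}}2\,(1.2m-c_0)\ge m\sqrt\Delta-c_0\sqrt\Delta.$$
Add $dc_0$ to both sides and use $d\ge\Delta\ge\sqrt\Delta$. ■

## 5 Discussion of Two Occlusion Models

In this section we compare the classes of priors on two families of masks. The *worst-case cost* of a class on a family is the infimum, over priors in the class, of the largest cost of a mask in the family. Theorems 2 and 3 establish the following values, up to absolute constant factors.

| Class of priors | Straight edges on a grid | Parity masks |
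|---|---|---|
| Chain, or attractive pairwise | $\sqrt m\log m$ | $m$ |
| Graph cut | $\sqrt m$ | $m$ |
| Attractive | $\sqrt m$ | $m/\sqrt{\log m}$ |
| Pairwise, any signs | $\log m$ | $m$ |
| All priors | $\log m$ | $\log m$ |

### 5.1 Occlusion by a Straight Edge

Let $M=\{1,\dots,s\}^2$ with $s\ge2$, so that $m=s^2$. A *half-plane mask* is the intersection of $M$ with a half-plane.

**Theorem 2** *On the half-plane masks of the square grid, the worst-case cost is*

*(a) $\Theta(\sqrt m\log m)$ for chain priors and for attractive pairwise priors;*

*(b) $\Theta(\sqrt m)$ for graph cut priors and for attractive priors;*

*(c) $\Theta(\log m)$ for pairwise priors and for all priors.*

The lower bounds are quickly obtained. The $2(s-1)$ masks $\{x\le k\}$ and $\{y\le k\}$, with $1\le k<s$, separate every pair of features. Let $Y$ be uniform on these masks and their complements. Lemma 5 with $\epsilon=1/(2s-2)$ gives the bound $\frac{s+1}6\ln(2s-2)$ in (a). Lemma 6 with $\Delta=1$ gives the bound $s/4$ in (b). There are at least $s$ half-plane masks, which gives the bound $\ln s$ in (c). The upper bounds come from the next two lemmas.

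**Lemma 7** *There is a graph cut prior under which every half-plane mask has cost $O(s)$, and a chain prior under which every half-plane mask has cost $O(s\log s)$.*

PROOF: Place $M$ in a square of side $2^p$, where $s\le2^p<2s$, and consider its quadtree of dyadic squares. Call a square *mixed* if it contains features of both $S$ and $\bar S$. Let $Q(S)$ be the number of mixed squares.

The usual quadtree code records whether the root is empty, full or mixed, and does the same for the four children of each mixed square. This is a ternary prefix code of length $1+4Q(S)$, so $\sum_S3^{-4Q(S)}\le3$. The prior proportional to $3^{-4Q(S)}$ thus has cost at most $(1+4Q(S))\ln3$.

This is a graph cut prior, by a standard construction for such potentials (see [9]). For each square, add vertices $a$ and $a'$, an arc $a\to a'$, and arcs $i\to a$ and $a'\to i$ for each feature $i$ in the square. Give all these arcs capacity $4\ln3$. Their least contribution to a cut is $4\ln3$ if the square is mixed, and 0 otherwise.

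For a half-plane mask, the boundary line meets the convex hull of every mixed square. A line meets fewer than $2^{k+1}$ of the $2^k\times2^k$ squares at depth $k$, and squares at depth $p$ are never mixed. Hence $Q(S)<2^{p+1}<4s$.

For the chain, list the features in a depth-first order of the quadtree. If $S$ separates a link, the smallest square containing both its ends is mixed. Each square plays this role for at most three links, so $b(S)\le12s$. Give every link weight $\ln m$. By (2), the cost is at most $12s\ln m+2$. ■

This chain is an instance of the paths of low crossing number of Chazelle and Welzl [5].

For part (c), let $N(S)$ be the number of collinear triples of features in which the label of the middle feature differs from the labels of both others. Gorelick et al. [7] penalize the collinear pattern 1-0-1 to obtain a third order prior for convex shapes. When 0-1-0 is penalized equally, the third order terms cancel:
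$$N(S)=\frac12\sum\big(\delta_{ij}(S)+\delta_{jk}(S)-\delta_{ik}(S)\big),$$
where the sum is over collinear triples with $j$ strictly between $i$ and $k$. Thus the prior proportional to $e^{-mN(S)}$ is pairwise. Every half-plane mask has $N(S)=0$, and so has cost $\ln Z$. The masks with $N(S)\ge1$ contribute at most $2^me^{-m}<1$ to $Z$. The following lemma therefore completes the proof of Theorem 2.

**Lemma 8** *The number of masks with $N(S)=0$ is $s^{O(1)}$.*

PROOF: In such a mask the label changes at most once along any line. There are $O(s^2)$ choices for the bottom and top rows. They divide the columns into at most three intervals, on each of which the bottom label and the top label are constant. Where these two labels agree, the columns are determined.

Consider an interval where they differ, and number its columns $0,\dots,n$. After complementing if necessary, the mask there is $\{(x,y):y\le h(x)\}$ with $1\le h(x)\le s-1$. For columns $a$ and $b$ of equal parity put
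$$J(a,b)=h(a)+h(b)-2h\big(\tfrac{a+b}2\big).$$
We claim that $|J(a,b)|\le1$. Assume $a\ne b$, and let $y=h(\frac{a+b}2)$. If $J(a,b)\ge2$, there are features of $S$ in columns $a$ and $b$ whose heights sum to $2(y+1)$. Their midpoint is not in $S$. If $J(a,b)\le-2$, there are features of $\bar S$ in these columns whose heights sum to $2y$. Their midpoint is in $S$. Both cases contradict $N(S)=0$.

For integers $x,t,u\ge0$ with $x+t+u\le n/2$ we have
$$2\big[h(x+t+u)-h(x+u)-h(x+t)+h(x)\big]=J(x,x+2t)+J(x,x+2u)-J(x+2t,x+2u).$$
The bracket is an integer, so its absolute value is at most 1. Taking $t=1$ shows that the increments of $h$ on the first half of the interval take at most two values, which are consecutive. After the smaller value is subtracted they form a *balanced* binary word, that is, one in which the sums of any two factors of equal length differ by at most 1.

By a theorem of Lipatov and Mignosi, there are $O(\ell^3)$ balanced words of length $\ell\ge1$ [12, Chapter 2]. Including the choices of $h(0)$ and of the smaller increment, there are $O(s^5)$ possibilities for the first half of $h$. By reflection the same holds for the second half. ■

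### 5.2 Parity Masks

On straight edges the gain from higher order attractive interactions is a factor of order $\log m$, and a graph cut prior achieves it. We now show that neither statement holds in general. The masks in this example are algebraic and are not intended as a model of physical occlusion.

Let $M=\mathbb F_2^n$, where $n=2q^2$ for a positive integer $q$, so that $m=2^n$. A *parity mask* is a set $\{x:a\cdot x=b\}$ with $a\in\mathbb F_2^n$ and $b\in\mathbb F_2$. There are $2m$ of them, including $\emptyset$ and $M$. Under a uniformly random parity mask, the labels of any two features are independent fair coins.

**Theorem 3** *Let $m=2^{2q^2}$. On the parity masks, the worst-case cost is*

*(a) $\Theta(m/\sqrt{\log m})$ for attractive priors, and the upper bound is attained by a prior with $c_\mu(\emptyset)=c_\mu(M)\le\ln3$;*

*(b) $\Theta(m)$ for chain priors, attractive pairwise priors, pairwise priors and graph cut priors;*

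*(c) $\Theta(\log m)$ for all priors.*

The main step is the construction in (a), which takes three lemmas. A fourth lemma deals with graph cut priors.

Put $k_\ell=q\ell$ for $0\le\ell\le q$, and $k_{q+1}=n$. At level $\ell$, associate with each feature $x$ the vector of values at $x$ of all multilinear monomials of degree at most $k_\ell$. These vectors are the columns of a generator matrix of a Reed–Muller code. Let $r_\ell(A)$ be the rank over $\mathbb F_2$ of the vectors of $A\subseteq M$. Let $\operatorname{cl}_\ell(A)$ be the set of features whose vectors lie in their span. We have
$$D_\ell:=r_\ell(M)=\sum_{i\le k_\ell}\binom ni,\qquad r_{q+1}(A)=|A|.$$
Define
$$\psi_\ell(S)=r_\ell(S)+r_\ell(\bar S)-D_\ell,\qquad w_\ell=2\,\frac{D_{\ell+1}}{D_\ell}\ln\frac{em}{D_{\ell+1}},\qquad\Psi(S)=\sum_{\ell=0}^qw_\ell\,\psi_\ell(S).$$
Rank is submodular, so the prior proportional to $e^{-\Psi(S)}$ is attractive. Also $\Psi(\emptyset)=\Psi(M)=0$. The quantity $\psi_\ell(S)$ will play the role of the number of mixed squares at one depth of the quadtree.

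Our first lemma is a variant of an inequality of Nie and Wang [16], and uses standard monomials as they do.

**Lemma 9** *For every $A\subseteq M$, the ratio $r_\ell(A)/D_\ell$ is nonincreasing in $\ell$.*

PROOF: Order the multilinear monomials by degree, and lexicographically within each degree. Call a monomial *standard* if its restriction to $A$ is not a linear combination of the restrictions of earlier monomials. Then $r_\ell(A)$ is the number of standard monomials of degree at most $k_\ell$.

Suppose that $x^I$ is a combination of earlier monomials $x^J$ on $A$, and let $a\notin I$. Multiplying by $x_a$ expresses $x^{I\cup\{a\}}$ through the monomials $x^{J\cup\{a\}}$, all of which precede it. So every divisor of a standard monomial is standard.

Let $p_i$ be the fraction of monomials of degree $i$ that are standard. Deleting a random variable from a uniform monomial of degree $i+1$ gives a uniform monomial of degree $i$. Hence $p_i\ge p_{i+1}$. The ratio $r_\ell(A)/D_\ell$ is the average of $p_0,\dots,p_{k_\ell}$ with the weights $\binom ni$, so it is nonincreasing. ■

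**Lemma 10** *We have $\sum_{S\ne\emptyset,M}e^{-\Psi(S)}\le1$.*

PROOF: Fix $S\ne\emptyset,M$. We describe $S$ in stages $\ell=0,\dots,q$, keeping a set $U_\ell$ of undecided features. Start with $U_0=M$. At stage $\ell$, choose a basis $A_\ell$ of $S\cap U_\ell$ and a basis $B_\ell$ of $\bar S\cap U_\ell$, both with respect to $r_{\ell+1}$. Put
$$U_{\ell+1}=U_\ell\cap\operatorname{cl}_{\ell+1}(A_\ell)\cap\operatorname{cl}_{\ell+1}(B_\ell).\tag{7}$$
A feature of $U_\ell\setminus U_{\ell+1}$ lies in exactly one of the two closures, and it belongs to $S$ exactly when that is the closure of $A_\ell$. Since $\operatorname{cl}_{q+1}(A)=A$ for all $A$, we have $U_{q+1}=\emptyset$. So the sequence of pairs $(A_\ell,B_\ell)$ determines $S$.

We have $U_\ell\subseteq\operatorname{cl}_\ell(S)\cap\operatorname{cl}_\ell(\bar S)$. For $\ell>0$ this follows from (7), and for $\ell=0$ both closures are $M$. The two closures have union $M$, so submodularity gives
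$$r_\ell(U_\ell)\le\psi_\ell(S).\tag{8}$$

Put $\theta=r_\ell(U_\ell)/D_\ell$, and call a subset of $U_\ell$ *admissible* if it has at most $\theta D_{\ell+1}$ elements. This notion depends only on $\ell$ and $U_\ell$. By Lemma 9, the sets $A_\ell$ and $B_\ell$ are admissible, and $|U_\ell|\le\theta m$. With $z=D_{\ell+1}/m\le1$, the number of admissible sets is at most
$$z^{-\theta D_{\ell+1}}(1+z)^{\theta m}\le(e/z)^{\theta D_{\ell+1}}=\exp\big(w_\ell\,r_\ell(U_\ell)/2\big).$$

Now generate a random sequence, starting from $U_0=M$. At each stage choose two admissible sets independently and uniformly, and update by (7). By (8), the sequence describing $S$ is produced with probability at least $e^{-\Psi(S)}$. Different masks have different sequences, so these probabilities sum to at most 1. ■

The next lemma rests on the fact that restricting a Reed–Muller code to a hyperplane changes its rate by only $O(1/\sqrt n)$. The same fact is used in coding theory, for example in [19].

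**Lemma 11** *Every parity mask $S$ has $\Psi(S)=O(m/q)$.*

PROOF: We may assume that $S\ne\emptyset,M$. Fix $\ell\le q$, and write $j=q-\ell$ and $k=k_\ell=q^2-qj$. Both $S$ and $\bar S$ are affine spaces of dimension $n-1$, so
$$\psi_\ell(S)=2\sum_{i\le k}\binom{n-1}i-\sum_{i\le k}\binom ni=\binom{n-1}k\le\binom nk.$$
We claim that
$$\binom nk\le\frac{e^{3(j+1)}}q\,D_\ell.\tag{9}$$
Put $y=(j+1)/q$. If $y>1/2$, then $e^{3(j+1)}\ge q$ and (9) is trivial. If $y\le1/2$, then for $k-q<i\le k$,
$$\binom n{i-1}\Big/\binom ni=\frac i{n-i+1}\ge\frac{1-y}{1+y}\ge e^{-3y}.$$
So each of the last $q$ terms in the sum defining $D_\ell$ is at least $e^{-3(j+1)}\binom nk$. This proves (9).

Let $z=D_{\ell+1}/m$. For $j\ge1$, Hoeffding's inequality gives $z\le e^{-(j-1)^2}$, and for $j=0$ we have $z=1$. Since $z\ln(e/z)\le2\sqrt z$ on $(0,1]$, inequality (9) gives $w_\ell\psi_\ell(S)\le\frac{4m}qe^{3(j+1)}\sqrt z$. Therefore
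$$\Psi(S)\le\frac{4m}q\Big(e^3+\sum_{j\ge1}e^{3(j+1)-(j-1)^2/2}\Big)=O(m/q).\qquad\blacksquare$$

**Lemma 12** *If $\mu$ is a graph cut prior and $Y$ is a uniformly random parity mask, then $\mathbb E\,c_\mu(Y)\ge\frac14m\ln2$.*

PROOF: Replacing the capacities by the residual capacities of a maximum flow lowers every cut between the terminals by the same amount. We may therefore assume that $K=\min_Sc_\mu(S)\ge0$.

Let $T$ be an optimal vertex set for $Y$, and put $d(u,v)=\Pr(u\in T,\ v\notin T)$. This function satisfies the triangle inequality. Fix any mask $S$, and let $\phi(v)$ be the minimum of $d(u,v)$ over $u\in S\cup\{o\}$. Then $\phi=0$ on $S\cup\{o\}$. By pairwise independence, $\phi\ge1/4$ on $\bar S\cup\{o'\}$.

For $t$ uniform in $(0,1/4)$, the set $\{\phi\le t\}$ is feasible for $S$. An arc $u\to v$ leaves it with probability at most $4d(u,v)$. Hence
$$c_\mu(S)-K\le4\big(\mathbb E\,c_\mu(Y)-K\big),$$
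and so $c_\mu(S)\le4\,\mathbb E\,c_\mu(Y)$. Some mask $S$ has cost at least $m\ln2$. ■

PROOF OF THEOREM 3: By Lemma 10, the prior proportional to $e^{-\Psi}$ has cost at most $\Psi(S)+\ln3$. With Lemma 11 this gives the upper bound in (a).

For the lower bound in (a), draw $16n$ independent uniform parity masks. By Hoeffding's inequality, a given pair of features is separated by fewer than $4n$ of them with probability at most $e^{-2n}$. There are fewer than $4^n$ pairs, so for some draw Lemma 6 applies with $\Delta=4n$. Complements of parity masks are parity masks, so some parity mask has cost at least $m/(16\sqrt n)$.

In (b), the uniform prior belongs to all four classes and has cost $m\ln2$. Lemma 12 gives the lower bound for graph cut priors. The expected cost of a pairwise prior depends only on the distributions of pairs of labels. It is thus the same for a uniform parity mask as for a uniform mask, and by (4) it is at least $m\ln2$.

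Part (c) holds because there are $2m$ parity masks. ■

Making the parity masks rare adds a further logarithm to the gap.

**Corollary 1** *Let $m=2^{2q^2}$. There are a random mask $Y$ and an attractive prior $\mu$ such that*
$$\mathbb E\,c_\mu(Y)=O\big(\sqrt{m/\log m}\big),\qquad\text{while}\qquad\mathbb E\,c_\nu(Y)=\Omega\big(\sqrt m\log m\big)$$
*for every attractive pairwise prior $\nu$, and for every prior $\nu$ that is Markov on a tree with vertex set $M$.*

PROOF: Put $\epsilon=1/\sqrt m$. With probability $2\epsilon$ let $Y$ be a uniform parity mask. Otherwise let it be $\emptyset$ or $M$ with equal probability. The prior of Theorem 3(a) gives the first estimate.

The mask $Y$ has the same distribution as $\bar Y$, and it separates each pair with probability exactly $\epsilon$. Lemma 5 gives the second estimate for attractive pairwise priors. A prior that is Markov on a tree is a product of a root term and the conditional probabilities of each label given its parent. Under $Y$, each label has conditional entropy $\eta(\epsilon)$ given any other. Applying Gibbs' inequality to each factor gives expected cost at least $(m-1)\eta(\epsilon)\ge(m-1)\epsilon\ln(1/\epsilon)$. ■

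Thus any extension of Theorem 1 to all attractive priors must lose a factor $\Omega(\log^{3/2}m)$. This remains true for expected cost, and with arbitrary trees in place of chains.

## 6 Conclusion

We have compared MRF priors for occlusion by the evidence that they charge for each mask. Among pairwise priors with nonnegative coefficients, a chain is within a factor of 40 of any other in expected cost, apart from an additive $\ln2$. Given the strong thin tree theorem, one chain is within a constant factor on every mask. In this sense the neighborhood system behind spatially coherent matching is representative of the whole framework of [3].

For a square grid occluded by a straight edge, a quadtree prior improves on the chain by a logarithmic factor. It can still be minimized by a graph cut, and it is optimal up to a constant among all attractive priors. Any further improvement in order requires giving up attraction, and pairwise interactions then suffice. On other masks, general attractive priors can outperform attractive pairwise ones by a factor of order $\log^{3/2}m$.

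These results concern prior probabilities and the sufficient condition (3) for recognition. They do not imply that the chain and the original prior have the same MAP configuration or the same ROC curve.
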